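\documentclass[12pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\sig}{{\mathsf a}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\claim}[2]{\medskip\noindent{\bf #1.} {\it #2}\medskip}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{The Resolving Power of the Analytic Signature on Binary Images (or How Many Power Sums See Inside a Shape)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The analytic signature (ANSIG) of a planar point set is the exponential generating function of its complex power sums. It determines the set, but it averages only holomorphic functions, and these cannot tell a disc from a concentric ring. For $n$ arbitrary points, order $n$ power sums may be needed to detect even a gross difference. We show that on an $N\times N$ pixel grid the number drops to order $\ln N$, and we find the exact constants. For fixed $a,b\ge1$, the number of initial power sums that determine the mixed moment $\sum z^a\bar z^b$ of every binary image is $(2\min(a,b)(a+b+2)+o(1))\ln N$. For the moment of inertia this is $(8+o(1))\ln N$. We also show that, for fixed non-integer $\kappa$ and in the worst case as $N\to\infty$, the moments singled out by this formula are the only coarse-scale information in the first $\kappa\ln N$ power sums. Finally, we factor out translation, rotation, and scale. Then $O(\varepsilon^{-2}\ln^2N)$ bits of precision in the ANSIG determine any binary image up to a Wasserstein error of $\varepsilon$ relative to the radius. This order is optimal for each small fixed $\varepsilon$ and all sufficiently large $N$.
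\end{abstract}

\section{Introduction}

This paper asks how accurately the analytic signature of a binary image must be known in order to reveal what the image looks like. The signature, introduced by Rodrigues, Xavier, and Aguiar~\cite{ansig}, assigns to a finite set $A\subset{\mathbb C}$ the function
\begin{equation}
\sig(A,\xi)=\frac1{|A|}\sum_{z\in A}e^{z\xi}
=\frac1{|A|}\sum_{j\ge0}\Big(\sum_{z\in A}z^j\Big)\frac{\xi^j}{j!}\,.
\label{ansig}
\end{equation}
They prove that distinct sets of the same cardinality have distinct signatures, and they use the signature to classify sets of pixels. We determine how far their uniqueness theorem can be made quantitative for such sets.

\subsection{Shapes from power sums}

The proof in~\cite{ansig} recovers $n$ points from $n$ power sums through Newton's identities. Quantitative forms of this route rest on perturbation bounds for polynomial roots, see, {\it e.g.},~\cite{hundrieser}. Crespo and Aguiar~\cite{crespo} show that far fewer coefficients of~\eqref{ansig} carry most of its energy. This controls the error in the signature, but not the error in the shape.

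For arbitrary points, few coefficients cannot suffice. The union of two regular polygons centered at the origin, each with $n/2$ vertices, has vanishing power sums of orders $1,\dots,n/2-1$, whatever the two radii. Visibly different shapes can thus have signatures that agree to order $n\ln n$ bits on the unit circle. This is the discrete form of non-uniqueness in the inverse potential problem, see~\cite{pasechnik}.

Integrality is known to help in related problems, such as the recovery of binary images from a band of Fourier coefficients~\cite{levinson}. Two sets of pixels with the same initial power sums solve the Prouhet--Tarry--Escott problem over $\Z[i]$. This problem was considered by Alpers and Tijdeman~\cite{alpers} and by Caley~\cite{caley}, who obtained divisibility conditions for ideal solutions.

Two recent papers are closest to ours in method. Chang, Cheung, Tsai, and Wu~\cite{chang} test exact congruence of rational point sets by reducing complex moments modulo primes $p\equiv3\pmod4$, and they prove a non-vanishing theorem for such moments. Misawa, Sawa, and \v Spiranec~\cite{misawa} derive arithmetic restrictions on rational designs on the circle, and they use the sunflower lemma to produce disjoint sets with equal moments. We know of no earlier result showing that logarithmically many power sums determine the coarse appearance of an image, nor of a matching obstruction.

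\subsection{Our approach: conjugation as a power}

If $p\equiv3\pmod4$ is prime, then $z^p\equiv\bar z\pmod p$ for every pixel $z\in\Z[i]$. The power sums therefore give the mixed moments $\sum z^a\bar z^b$ modulo many primes, and eventually give them exactly. Define
\begin{equation}
\tau(a,b)=2\min(a,b)\,(a+b+2)\,.
\label{tau}
\end{equation}
A short argument shows that, on an $N\times N$ grid, $(\tau(a,b)+o(1))\ln N$ power sums suffice for the moment of fixed order $(a,b)$ (Theorem~1).

Our main result is that this argument loses nothing (Theorem~2). Fix $\kappa>0$, and take any two probability measures on the unit square whose moments agree whenever $\tau(a,b)\le\kappa$. We show that they are limits of pairs of binary images that have exactly the same first $\lfloor\kappa\ln N\rfloor$ power sums, and whose signatures differ by at most $\exp(-\kappa\ln^2N)$. In particular, the constants~\eqref{tau} are sharp.

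We then treat the signature as it is used for recognition in~\cite{ansig}: the images are centered and normalized, they may have different numbers of pixels, and they are compared up to rotation. To determine the shape up to relative Wasserstein error $\varepsilon$, a precision of $O(\varepsilon^{-2}\ln^2N)$ bits always suffices. This order is necessary when $\varepsilon$ is small and fixed and $N$ is large (Theorem~3).

The construction borrows several classical devices: products of binomials with small norm~\cite{szekeres}, Richardson extrapolation, and the rounding of partial sums used in sigma-delta quantization~\cite{gunturk}. The sunflower step is a quantitative version of the one in~\cite{misawa}. The use of Jackson's theorem and of interlacing Chebyshev nodes to relate moments to Wasserstein distance is standard, see~\cite{kong}.

\subsection{Paper organization}

Section~\ref{sec:visible} identifies the moments that the signature reveals. Section~\ref{sec:invisible} constructs images that agree in their signatures and differ in everything else. Section~\ref{sec:geom} deals with geometric transformations. Section~\ref{sec:conc} discusses the scope of the results.

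\section{Visible moments: the arithmetic of the grid}
\label{sec:visible}

\subsection{Images and their moments}

An {\em image} is a nonempty subset of $\Gamma_N=\{x+iy:\ x,y\in\Z,\ 0\le x,y<N\}$. For a compactly supported signed measure $\mu$, we write
\[
m_{ab}(\mu)=\int z^a\bar z^b\,d\mu\,.
\]
Finite sets are identified with their counting measures, and measures with their densities when they have one. The uniform probability measure on a finite set $A$ is denoted by $u_A$.

Two finite sets are {\em $k$-twins} if $m_{j0}(A)=m_{j0}(B)$ for $0\le j\le k$. In particular, twins have the same cardinality. Given $\kappa>0$, we consider two ways in which images may be hard to distinguish:
\begin{gather}
\mbox{$A$ and $B$ are $\lfloor\kappa\ln N\rfloor$-twins},\label{twins}\\
|A|=|B|\quad\mbox{and}\quad\max_{|\xi|=1}\big|\sig(A/N,\xi)-\sig(B/N,\xi)\big|\le e^{-\kappa\ln^2N}.\label{close}
\end{gather}
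We use the prime number theorem in the following two forms~\cite{davenport}:
\begin{equation}
\sum_{p\le x,\ p\equiv3\,(4)}\ln p=\Big(\frac12+o(1)\Big)x\,,\qquad
\operatorname{lcm}(1,\dots,k)=e^{k+o(k)}.
\label{pnt}
\end{equation}

\subsection{Mixed moments from power sums}

\claim{Theorem 1 (Visible moments)}{Fix $\kappa>0$ and $a,b\ge0$ with $\tau(a,b)<\kappa$. For all large $N$, any images $A,B\subseteq\Gamma_N$ that satisfy~\eqref{twins} or~\eqref{close} have $m_{ab}(A)=m_{ab}(B)$.}

To prove this, choose $\kappa'$ with $\tau(a,b)<\kappa'<\kappa$, and put $k=\lfloor\kappa'\ln N\rfloor$. Under~\eqref{close}, Cauchy's estimate gives
\[
|m_{j0}(A)-m_{j0}(B)|\le N^{j+2}\,j!\,e^{-\kappa\ln^2N}<1\,,\qquad j\le k\,.
\]
These differences are Gaussian integers, so $A$ and $B$ are $k$-twins under either hypothesis. By conjugation we may assume $a\ge b$. The case $b=0$ is then settled, so let $b\ge1$.

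For a prime $p\equiv3\pmod4$ we have $(x+iy)^p\equiv x-iy\pmod p$. Hence
\begin{equation}
m_{ab}(A)\equiv m_{a+pb,\,0}(A)\pmod p\,,
\label{frob}
\end{equation}
and likewise for $B$. The difference $m_{ab}(A)-m_{ab}(B)$ is thus divisible by all such primes $p\le(k-a)/b$. By~\eqref{pnt}, their product is $N^{\kappa'/(2b)+o(1)}$. The difference has modulus at most $N^2(\sqrt2N)^{a+b}$, and $\kappa'/(2b)>a+b+2$. It is therefore zero.\done

\subsection{Illustration}

The product $3\cdot7\cdot11\cdot19\cdot23\cdot31\cdot43\cdot47\cdot59\cdot67$ exceeds $2\cdot1024^4$. By~\eqref{frob}, the power sums up to order $68$ determine $\sum|z|^2$ for every $1024\times1024$ binary image. For a million unconstrained points, the two polygons of the introduction show that this takes at least half a million power sums.

\section{Invisible differences: constructing twin images}
\label{sec:invisible}

We now prove the converse of Theorem~1.

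\claim{Theorem 2 (Nothing else is visible)}{Fix $\kappa>0$. Let $\mu,\nu$ be probability measures on $[0,1]^2$ such that $m_{ab}(\mu)=m_{ab}(\nu)$ whenever $\tau(a,b)\le\kappa$. For all large $N$ there are images $A_N,B_N\subseteq\Gamma_N$ that satisfy both~\eqref{twins} and~\eqref{close}, and such that $u_{A_N/N}\to\mu$ and $u_{B_N/N}\to\nu$ weakly. The bound in~\eqref{close} holds on the whole disc $|\xi|\le\ln N$.}

The last sentence means that sampling on any fixed family of concentric circles, a possibility raised in~\cite{ansig}, does not improve on that bound.

We first write $\mu-\nu$ as a sum of derivatives. We then imitate each derivative by an integer stencil, and reduce the resulting large integers to small ones. Finally, we replace multiplicities by distinct pixels.

An {\em array} is a real function $f$ on $\Z[i]$, finitely supported unless stated otherwise. We identify it with $\sum f(x+iy)X^xY^y$, so that products are convolutions. Its norms $\|f\|_1$ and $\|f\|_\infty$ are those of its coefficients. We write
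\[
\langle f,H\rangle=\sum_zf(z)H(z)\,,\qquad \hat f(\zeta)=\sum_zf(z)e^{z\zeta}.
\]
The map $f\mapsto\hat f$ is multiplicative.

A {\em $k$-relation} is an integer array with $\langle f,z^j\rangle=0$ for $0\le j\le k$. Equivalently, $\hat f$ vanishes to order at least $k+1$ at the origin. The $k$-relations form an ideal, which contains $(X-1)^{k+1}$ and $(Y-1)^{k+1}$. If $k\ge1$ and a $k$-relation $f$ is supported in $|z|\le r$, the exponential series gives
\begin{equation}
|\hat f(\zeta)|\le\|f\|_1\,(r|\zeta|)^{k+1}\qquad\mbox{for }r|\zeta|\le1\,.
\label{tail}
\end{equation}

\subsection{Invisible profiles as sums of derivatives}

Let $\partial=(\partial_x-i\partial_y)/2$ and $\bar\partial=(\partial_x+i\partial_y)/2$. An {\em operator of type $(a,b)$}, where $a,b\ge1$, is one of the real operators
\[
{\mathcal D}=\gamma\,\partial^a\bar\partial^b+\bar\gamma\,\partial^b\bar\partial^a,\qquad\gamma\in\{1,i\}\,.
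\]
A {\em test function} is a smooth function with compact support in $(0,1)^2$.

\claim{Lemma 1 (Decomposition)}{Let $\psi$ be a real test function with $m_{ab}(\psi)=0$ whenever $\tau(a,b)\le\kappa$. Then $\psi$ is a finite sum of terms ${\mathcal D}\Phi$, where $\Phi$ is a real test function and ${\mathcal D}$ has a type $(a,b)$ with $\tau(a,b)>\kappa$.}

The potential $\varphi(z)=\frac2\pi\int\psi(w)\ln|z-w|\,dw$ satisfies $\partial\bar\partial\varphi=\psi$. All $m_{j0}(\psi)$ vanish, so $\varphi=0$ near infinity. Since $\varphi$ is harmonic outside any closed square containing the support of $\psi$, it vanishes there. Thus $\varphi$ is a test function.

Call $(a,b)$ {\em low} if $\tau(a,b)\le\kappa$. Suppose that $\psi=\sum_{a,b\ge1}\partial^a\bar\partial^b\varphi_{ab}$ is a finite sum with complex test functions, and that all its low indices have the same degree $n=a+b$. We have just obtained this with $n=2$.

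Integrate against $z^a\bar z^b$, where $(a,b)$ is one of these low indices. A term $(a',b')$ can contribute only if $a'\le a$ and $b'\le b$. Such an index is low, so it has degree $n$ and equals $(a,b)$. Hence $\int\varphi_{ab}=0$.

A test function with zero integral is the divergence of a field of test functions, so $\varphi_{ab}=\partial\varphi'+\bar\partial\varphi''$. Substituting this for each low index raises $n$ by one. Since $\tau(a,b)\ge2(a+b+2)$ for $a,b\ge1$, after finitely many steps no low index remains. Taking real parts proves the lemma.\done

\subsection{Integer stencils}

In this subsection $J\ge3$ is a fixed integer and $k\to\infty$. We first show that, up to a factor $e^{o(k)}$, the congruences~\eqref{frob} are the only arithmetic constraints on moments of degree less than $J$. Consider polynomials
\begin{equation}
H=c_{00}+\sum_{j=1}^k\big(c_{j0}z^j+c_{0j}\bar z^j\big)+\sum_{a,b\ge1,\ a+b<J}c_{ab}z^a\bar z^b
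\label{H}
\end{equation}
with coefficients in $\Q(i)$.

\claim{Lemma 2 (Denominators)}{For $a,b\ge1$ with $a+b<J$, there is a positive integer
\[
D_{ab}\le\exp\Big(\frac{k}{2\min(a,b)}+o(k)\Big)
\]
such that $D_{ab}c_{ab}\in\Z[i]$ for every $H$ of the form~\eqref{H} that maps $\Z[i]$ into $\Z[i]$.}

We may assume $k>J^2$. We treat three kinds of primes.

{\em Primes $p\le\sqrt k$.} Let $\nabla_x,\nabla_y$ be the forward differences, and let $\Lambda=\operatorname{lcm}(1,\dots,k)$. On polynomials of degree at most $k$,
\begin{equation}
\partial_x=\sum_{n=1}^k\frac{(-1)^{n-1}}n\nabla_x^n\,,
\label{log}
\end{equation}
and similarly for $\partial_y$. Hence
\[
\Lambda^2(\partial_x^2+\partial_y^2)H=4\Lambda^2\sum_{a,b\ge1}ab\,c_{ab}\,z^{a-1}\bar z^{b-1}
\]
maps $\Z[i]$ into $\Z[i]$. Its degree is less than $J$. By interpolation, $d_J\Lambda^2c_{ab}\in\Z[i]$ for a positive integer $d_J$ that depends only on $J$. Let $D_0$ be the part of $d_J\Lambda^2$ composed of primes $p\le\sqrt k$. Then $D_0c_{ab}$ is integral at these primes, and $D_0\le d_Jk^{2\sqrt k}=e^{o(k)}$.

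{\em Primes $p>\sqrt k$ with $p\equiv1\pmod4$.} Embed $\Q(i)$ in $\Q_p$ in either way, and regard $H$ as a polynomial $H(u,v)$ in $u=z$ and $v=\bar z$. The pairs $(z,\bar z)$ are dense in $\Z_p^2$, so $H$ maps $\Z_p^2$ into $\Z_p$. So does its mixed part, $H(u,v)-H(u,0)-H(0,v)+H(0,0)$. This part has degree less than $p$, so its coefficients lie in $\Z_p$ by Newton interpolation. Thus $c_{ab}$ is integral at both primes above $p$.

{\em Primes $p>\sqrt k$ with $p\equiv3\pmod4$.} Let $r\ge0$ be least such that $G=p^rH$ has $p$-integral coefficients. There is nothing to prove if $r=0$, so suppose $r\ge1$. Modulo $p$, the polynomial $G(u,v)$ is nonzero, but it vanishes whenever $u\in{\mathbb F}_{p^2}$ and $v=u^p$.

The functions $u^\alpha v^\beta$ with $0\le\alpha,\beta<p$ are linearly independent on ${\mathbb F}_{p^2}$. Since $k<p^2$, only the constant monomial of $G$ gives the constant function. For $(\alpha,\beta)\ne(0,0)$, the monomials of $G$ that give the function $u^\alpha v^\beta$ are
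\[
u^{\alpha+p\beta},\qquad v^{\beta+p\alpha},\qquad\mbox{and, if $\alpha,\beta\ge1$,}\quad u^\alpha v^\beta .
\]
Call their coefficients modulo $p$, respectively, $t_1,t_2,t_3$, an absent monomial having coefficient zero. Then the constant coefficient of $G$ vanishes modulo $p$, and
\begin{equation}
t_1+t_2+t_3=0\,.
\label{three}
\end{equation}

Suppose $r\ge2$. For $z,w\in\Z[i]$ we have
\[
G(z+pw,\bar z+p\bar w)\equiv G(z,\bar z)+p\,\big(wG_u(z,\bar z)+\bar wG_v(z,\bar z)\big)\pmod{p^2}.
\]
Taking $w=1$ and $w=i$ shows that $G_u$ and $G_v$ vanish as functions on ${\mathbb F}_{p^2}$. So do $uG_u$ and $vG_v$, which gives
\[
\alpha(t_1+t_3)=0\,,\qquad\beta(t_2+t_3)=0\,.
\]
If $\alpha,\beta\ge1$, these equations and~\eqref{three} force $t_1=t_2=t_3=0$. If just one of $\alpha,\beta$ is zero, then $t_3=0$, and the same conclusion follows. So $G$ is zero modulo $p$, a contradiction.

Therefore $r=1$, and $pc_{ab}$ is $p$-integral. If moreover $p\min(a,b)>k$, then $t_1=t_2=0$ for $(\alpha,\beta)=(a,b)$. In that case~\eqref{three} shows that $c_{ab}$ itself is $p$-integral.

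We can thus take $D_{ab}$ to be $D_0$ times the product of the primes $p\equiv3\pmod4$ with $p\le k/\min(a,b)$. The bound follows from~\eqref{pnt}.\done

\claim{Lemma 3 (Stencils)}{Let ${\mathcal D}$ have type $(a,b)$, with $a+b<J$. For large $k$ there is a $k$-relation $g\in\Z[X,Y]$ of degree at most $k$, with $\|g\|_1\le e^{3k}$, such that
\begin{equation}
\langle g,H\rangle=D_{ab}\,({\mathcal D}H)(0)
\label{stencil}
\end{equation}
for all polynomials $H(x,y)$ of degree less than $J$.}

For $\alpha+\beta\le k$, the arrays $(X-1)^\alpha(Y-1)^\beta$ and the polynomials $\binom x\alpha\binom y\beta$ are dual bases. The integer arrays of degree at most $k$ are therefore exactly the integer linear functionals on the lattice ${\mathcal I}$ of integer-valued polynomials of degree at most $k$.

Let ${\mathcal V}\subset\Q[x,y]$ be the space of real-valued polynomials of the form~\eqref{H}. On ${\mathcal V}$, the right side of~\eqref{stencil} equals $2\,a!\,b!\operatorname{Re}(\gamma D_{ab}c_{ab})$. By Lemma~2, it is an integer on ${\mathcal I}\cap{\mathcal V}$. This sublattice is a direct summand of ${\mathcal I}$, so the functional extends to ${\mathcal I}$. We obtain an integer array $g_1$ that satisfies~\eqref{stencil} on ${\mathcal V}$. Any such array is a $k$-relation, because ${\mathcal D}z^j=0$.

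It remains to reduce the norm. Write $[\,\cdot\,]$ for truncation at degree $k$ of a power series in $X-1$ and $Y-1$. By~\eqref{log}, the series $\ln X$ and $\ln Y$ act as $\partial_x$ and $\partial_y$. Substituting them in $D_{ab}{\mathcal D}$ and truncating gives a rational array $g_2$ that satisfies~\eqref{stencil} on ${\mathcal V}$, with $\|g_2\|_1\le D_{ab}2^kk^{O(1)}$. Now consider the integer arrays
\[
e_{\alpha\beta}=\Lambda^2\big[(X-1)^\alpha(Y-1)^\beta(\ln^2X+\ln^2Y)\big],\qquad J-2\le\alpha+\beta\le k-2\,.
\]
Their norms are at most $\Lambda^22^kk^{O(1)}$. A polynomial of degree at most $k$ is annihilated by all of them if and only if its Laplacian has degree less than $J-2$, that is, if and only if it lies in ${\mathcal V}$. Hence $g_1-g_2=\sum r_{\alpha\beta}e_{\alpha\beta}$ with rational $r_{\alpha\beta}$. The array $g=g_1-\sum\lfloor r_{\alpha\beta}\rfloor e_{\alpha\beta}$ satisfies~\eqref{stencil} on ${\mathcal V}$, and
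\[
\|g\|_1\le\|g_2\|_1+\sum\|e_{\alpha\beta}\|_1\le e^{(2+\ln2+o(1))k}\le e^{3k}.
\]
This proves the lemma.\done

\subsection{Reducing the multiplicities}

We now work on a grid of side $M\to\infty$, with $k=\lfloor\kappa\ln M\rfloor$. The stencils may have entries as large as a high power of $M$. We spread them out with a filter that is congruent, modulo a relation of small norm, to a fixed polynomial.

\claim{Lemma 4 (Filter)}{Fix $\kappa$, $J$, and $0<\delta<1/3$, and put $L=\lfloor M^{1-3\delta}\rfloor$. There is a fixed $S\in\Z[X]$ with $S(1)>0$ and, for large $M$, there are $R\in\Z[X]$ and $F\in\Q[X]$ such that:
\begin{enumerate}
\item $(X-1)^{k+1}$ divides $R$, $\deg R=O(k)$, and $\|R\|_1\le M^\delta$;
\item $F(1)=1$, $\deg F=O(kL)$, and $\|(X-1)^nF\|_1\le M^\delta(2/L)^n$ for $0\le n\le J+2$;
\item $S(1)F\equiv S$ modulo $R$ in $\Q[X]$.
\end{enumerate}}

Fix $m$ with $\kappa\ln(m!)<\delta\binom m2$. The polynomial $\prod_{0\le\alpha<\beta<m}(1-X^{\beta-\alpha})$ equals the Vandermonde determinant $\det(X^{\alpha\beta})$ up to a sign and a power of $X$. Its norm is thus at most $m!$. Let $R$ be its $r$-th power, where $r=\lceil(k+1)/\binom m2\rceil$. Property~1 follows.

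Put $k'=r\binom m2$ and $Q=m!$. Then $(X-1)^{k'}$ divides $R$, and $R$ divides $(X^Q-1)^{k'}$. Writing $R=1-\sum_{j\ge1}w_jX^j$, we get
\begin{equation}
\sum_{j\ge1}w_jP(j)=P(0)\qquad\mbox{for all polynomials $P$ of degree less than $k'$}.
\label{rich}
\end{equation}
Let $V_n=(1+X+\dots+X^{n-1})/n$. The coefficient of $(X-1)^l$ in $V_n$ is $\binom n{l+1}/n$, a polynomial of degree $l$ in $n$. The corresponding coefficient of $V_n^{J+2}$ is then a polynomial of degree at most $l$ in $n$. Since $V_1=1$, identity~\eqref{rich} gives
\[
\sum_jw_jV_{1+jL}^{J+2}\equiv1\quad\mbox{modulo }(X-1)^{k'}.
\]
Replace $X$ by $X^Q$, multiply by $V_Q^{J+2}$, and use $V_n(X^Q)V_Q(X)=V_{nQ}(X)$. This yields
\[
F:=\sum_jw_jV_{Q(1+jL)}^{J+2}\equiv V_Q^{J+2}\quad\mbox{modulo }R\,.
\]
Property~3 holds with $S=(QV_Q)^{J+2}$. Property~2 follows from $\sum w_j=1$, $\|V_n\|_1=1$, and $\|(X-1)V_n\|_1=2/n$.\done

\claim{Lemma 5 (A relation with a given profile)}{Let $\psi$ be as in Lemma~1, and let $\delta>0$ be fixed and sufficiently small. For large $M$ there is a $k$-relation $f$, supported in $\Gamma_M$, such that
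\begin{gather}
\max_z\big|f(z)-M^{2\delta}\psi(z/M)\big|=o(M^{2\delta})\,,\label{profile}\\
\max_{|\xi|\le2\ln M}|\hat f(\xi/M)|\le e^{-(\kappa-o(1))\ln^2M}.\label{small}
\end{gather}}

By Lemma~1 and linearity, we may assume that $\psi={\mathcal D}\Phi$, where ${\mathcal D}$ has type $(a,b)$ and $\tau(a,b)>\kappa$. Put $n=a+b$ and fix an integer $J\ge n+3\kappa+2$. For small $\delta$ we have
\begin{equation}
\frac{\kappa}{2\min(a,b)}+2\delta<(1-3\delta)(n+2)\,,\qquad 3\kappa+2\delta<(1-3\delta)(J+2)\,.
\label{delta}
\end{equation}
The first inequality is where the threshold~\eqref{tau} enters. Take $g$ from Lemma~3 and $R,S,F$ from Lemma~4. Write $D=D_{ab}$, $c=S(1)^2$, and ${\bf F}=F(X)F(Y)$.

{\em First rounding.} Define the real arrays
\[
q^*(z)=\frac{(-1)^nM^{2\delta+n}}{cD}\,\Phi(z/M)\,,\qquad\Psi(z)=M^{2\delta}\psi(z/M)\,.
\]
Round down the cumulative sums $\sum_{x'\le x,\,y'\le y}q^*(x'+iy')$, and apply $(1-X)(1-Y)$. This produces an integer array $q$, supported in the bounding box of the support of $q^*$, with
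\[
q-q^*=(1-X)(1-Y)E\,,\qquad\|E\|_\infty\le1\,.
\]
The array $E$ need not have finite support.

{\em Smoothing.} Put $T=c\,{\bf F}gq$. Then
\begin{equation}
T-\Psi=c\,{\bf F}g\,(1-X)(1-Y)E+{\bf F}\,(cgq^*-\Psi)+({\bf F}-1)\Psi\,.
\label{split}
\end{equation}
We bound the three terms in the supremum norm.

For the first term, expand $g$ at $(1,1)$. By~\eqref{stencil}, the coefficient of $(X-1)^\alpha(Y-1)^\beta$ is zero for $\alpha+\beta<n$, and is $O(D)$ for $\alpha+\beta<J$. The remainder is $\sum_{\alpha+\beta=J}(X-1)^\alpha(Y-1)^\beta g_{\alpha\beta}$, with $\|g_{\alpha\beta}\|_1=O(k^J\|g\|_1)$. To see this, iterate the identity $P=P(1,1)+(X-1)P_1+(Y-1)P_2$, in which one can take $\|P_1\|_1,\|P_2\|_1\le k\|P\|_1$ when $\deg P\le k$. By property~2 and~\eqref{delta}, the first term is
\[
O\big(M^{2\delta}DL^{-n-2}+M^{2\delta}k^Je^{3k}L^{-J-2}\big)=o(1)\,.
\]

For the second term, apply Taylor's formula to $w\mapsto q^*(z-w)$ and use~\eqref{stencil}. This gives
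\[
cgq^*=\Psi+O\big(e^{3k}k^JM^{2\delta+n-J}\big)=\Psi+O(M^{2\delta-1})\,.
\]
Since $\|{\bf F}\|_1\le M^{2\delta}$, the second term is $O(M^{4\delta-1})$.

For the third term, note that ${\bf F}$ has total mass $1$ and degree $O(kL)$, and that $\Psi$ has Lipschitz constant $O(M^{2\delta-1})$. The term is thus $O(M^{4\delta-1}kL)=O(kM^\delta)$. Altogether, $\|T-\Psi\|_\infty=o(M^{2\delta})$.

{\em Second rounding.} By property~3, we have $S(1)F=S+RZ$ for a polynomial $Z$ of degree $O(kL)$. Hence
\[
T=S(X)S(Y)gq+R(X)U_1+R(Y)U_2\,,
\]
where $U_1=S(1)Z(X)F(Y)gq$ and $U_2=S(X)Z(Y)gq$. Rounding coefficientwise, define
\[
f=S(X)S(Y)gq+R(X)\lfloor U_1\rfloor+R(Y)\lfloor U_2\rfloor\,.
\]
Each summand is a $k$-relation, and $\|f-T\|_\infty\le2\|R\|_1\le2M^\delta$. This proves~\eqref{profile}. The arrays $f,U_1,U_2$, and ${\bf F}q$ are supported within distance $O(kL)=o(M)$ of the bounding box of $M\operatorname{supp}\Phi$, hence in $\Gamma_M$.

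Finally, with braces denoting fractional parts,
\[
f=g\cdot c\,{\bf F}q-R(X)\{U_1\}-R(Y)\{U_2\}\,.
\]
The relations $g,R(X),R(Y)$ have degree $O(k)$ and norm $M^{O(1)}$. By~\eqref{tail}, their transforms at $\xi/M$ are at most $M^{O(1)}\big(O(\ln^2M)/M\big)^{k+1}$. The three cofactors are supported in $\Gamma_M$ and have norm $M^{O(1)}$, so their transforms are at most $M^{O(1)}$. This proves~\eqref{small}.\done

\subsection{From bags to binary images}

We now complete the proof of Theorem~2. First suppose that $\mu$ and $\nu$ have continuous, strictly positive densities on $[0,1]^2$, and that $\psi=\mu-\nu$ is a test function.

Choose $\kappa'>\kappa$ such that $\tau$ takes no value in $(\kappa,\kappa']$. Fix $\delta>0$ small enough for Lemma~5, with $\kappa'$ in place of $\kappa$, and such that $\kappa'>(1+2\delta)^2\kappa$. Put
\[
M=\lfloor N^{1/(1+2\delta)}\rfloor\,,\qquad s=\lfloor N/M\rfloor\,,\qquad k=\lfloor\kappa'\ln M\rfloor\,.
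\]
Then $s\sim M^{2\delta}$, $sM/N\to1$, and $k\ge\kappa\ln N$ for large $N$. With $f$ from Lemma~5, define on $\Gamma_M$ the multiplicities
\[
n_A(z)=\lfloor M^{2\delta}\mu(z/M)\rfloor\,,\qquad n_B(z)=n_A(z)-f(z)=M^{2\delta}\big(\nu(z/M)+o(1)\big)\,.
\]
For large $N$ they are integers between $0$ and some $h=O(s)$.

We need $h$ disjoint nonempty subsets of $\Gamma_s$ that are mutual $k$-twins. Put $t=6k^2$. There are at least $(s^2/t)^t$ subsets of $\Gamma_s$ of size $t$. Their power sums of orders $1,\dots,k$ take at most $(3t(2s)^k)^{2k}\le s^{t/2}$ joint values. So at least $(s^{3/2}/t)^t>t!\,h^t$ of these subsets are mutual $k$-twins.

The sunflower lemma~\cite{rado} states that any family of more than $t!(h-1)^t$ sets of size $t$ contains $h$ sets whose pairwise intersections all coincide. Removing the common intersection leaves the desired sets $C_1,\dots,C_h$. Define
\[
A_N=\bigcup_{z\in\Gamma_M}\ \bigcup_{l\le n_A(z)}(sz+C_l)\,,\qquad
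B_N=\bigcup_{z\in\Gamma_M}\ \bigcup_{l\le n_B(z)}(sz+C_l)\,.
\]
These unions are disjoint and lie in $\Gamma_N$. The $C_l$ have equal size, so $u_{A_N/N}\to\mu$ and $u_{B_N/N}\to\nu$.

The array $1_{A_N}-1_{B_N}$ is the sum of $f(X^s,Y^s)\,1_{C_1}$ and of at most $hM^2$ signed translates of the arrays $1_{C_l}-1_{C_1}$. All of these are $k$-relations, which proves~\eqref{twins}. For $|\xi|\le\ln N$, evaluate their transforms at $\xi/N$, using~\eqref{small} for the first and~\eqref{tail} with $r=2s$ for the others. The total is at most
\[
e^{-(\kappa'-o(1))\ln^2M}\le e^{-\kappa\ln^2N},
\]
which proves~\eqref{close} on the whole disc.

Now let $\mu,\nu$ be arbitrary. Contract both slightly toward the center of the square, convolve both with the same narrow smooth probability density, and mix both with the same small proportion of the uniform measure on the square. Since $\tau$ is nondecreasing in each index, the span of the monomials with $\tau(a,b)\le\kappa$ is invariant under translations and dilations. The modified measures therefore still satisfy the hypothesis of the theorem. They are of the kind just treated, and can be taken arbitrarily close to $\mu,\nu$. Letting the modification tend to zero slowly enough with $N$ proves Theorem~2.\done

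\subsection{The exact thresholds}

Let $k_{ab}(N)$ be the least $k$ such that any two $k$-twins in $\Gamma_N$ have the same moment $m_{ab}$.

\claim{Corollary (Sharpness)}{For fixed $a,b\ge1$,
\[
\lim_{N\to\infty}\frac{k_{ab}(N)}{\ln N}=2\min(a,b)\,(a+b+2)\,.
\]
Moreover, let $\kappa>0$ be fixed and not an integer. Two probability measures on $[0,1]^2$ are the weak limits of $u_{A_N/N}$ and $u_{B_N/N}$, for some images satisfying~\eqref{twins}, if and only if their moments agree whenever $\tau(a,b)<\kappa$. The same holds with~\eqref{close} in place of~\eqref{twins}.}

The characterization combines Theorems~1 and~2, and the upper bound on $k_{ab}$ follows from Theorem~1.

For the lower bound, let $0<\kappa<\tau(a,b)$. Take a real test function $\chi$ with $\int\chi\ne0$, scaled so that $\psi=\operatorname{Re}\partial^a\bar\partial^b\chi$ has $|\psi|<1$. Integration by parts shows that $m_{ab}(\psi)\ne0$, and that $m_{a'b'}(\psi)=0$ whenever $\tau(a',b')<\tau(a,b)$. Apply Theorem~2 to the densities $1+\psi$ and $1$. For all large $N$, it gives $\lfloor\kappa\ln N\rfloor$-twins with different moments $m_{ab}$.\done

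\section{Resolution modulo shape-preserving geometric transformations}
\label{sec:geom}

\subsection{Distances between signatures and between shapes}

Let $A$ be an image with at least two pixels. Denote by $\tilde A$ the set obtained by subtracting its centroid and dividing by its root mean square radius. The normalized signature of~\cite{ansig} is $\phi(A,\xi)=\sig(\tilde A,\xi)$. We compare signatures and shapes by
\begin{align*}
\Delta(A,B)&=\min_\theta\max_{|\xi|=1}\big|\phi(A,\xi)-\phi(B,e^{i\theta}\xi)\big|\,,\\
W(A,B)&=\frac1\rho\min_\theta W_1\big(u_{\tilde A},u_{e^{i\theta}\tilde B}\big)\,.
\end{align*}
Here $\rho$ is the largest modulus in $\tilde A\cup\tilde B$. The Wasserstein distance $W_1(\mu,\nu)$ is the supremum of $\int\varphi\,d(\mu-\nu)$ over real $1$-Lipschitz functions $\varphi$. The two images may have different cardinalities.

\claim{Theorem 3 (Precision of the normalized signature)}{There are absolute constants $C,c,\varepsilon_0>0$ with the following properties.
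\begin{enumerate}
\item Let $N\ge3$ and $0<\varepsilon<1$. If $A,B\subseteq\Gamma_N$ each have at least two pixels and $\Delta(A,B)\le\exp(-C\varepsilon^{-2}\ln^2N)$, then $W(A,B)<\varepsilon$.
\item Let $0<\varepsilon<\varepsilon_0$. For all $N\ge N_0(\varepsilon)$, there are $A,B\subseteq\Gamma_N$ with $\Delta(A,B)\le\exp(-c\,\varepsilon^{-2}\ln^2N)$ and $W(A,B)\ge\varepsilon$.
\end{enumerate}}

Part~1 does not follow from Theorem~1, because normalization and rotation put the two images on different grids. We will show that the similarity relating the grids is very close to an algebraic one of small height, and that the latter is compatible with the congruences~\eqref{frob}.

\subsection{Most power sums of order divisible by eight are nonzero}

To read off the rotation we need many nonzero power sums.

\claim{Lemma 6 (Non-vanishing)}{Suppose that exactly $n\ge1$ elements of a finite set $B\subset\Z[i]$ are not divisible by $3$. For any integer $h\ge1$, at most $2\log_3n$ integers $j\in[h,2h]$ have $m_{8j,0}(B)=0$.}

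Let $v$ be the $3$-adic valuation on $\Q(i)$. If $3\nmid z$, then $v(z^8-1)\ge1$, because $\Z[i]/3$ is the field with nine elements. Define
\[
P(x)=\sum_{z\in B,\ 3\nmid z}\ \sum_{0\le m<8h}(z^8-1)^m\binom xm\,.
\]
Since $v(m!)\le m/2$, the coefficient of $x^l$ in $P$ has valuation at least $l/2$. Also $P(0)=n$, and $P(j)\equiv m_{8j,0}(B)\pmod{3^{8h}}$ for all integers $j\ge h$.

Suppose that $m_{8j,0}(B)=0$ for distinct $j_1,\dots,j_t\in[h,2h]$. Write $P=P_1\prod_l(x-j_l)+P_2$, with $\deg P_2<t$. The coefficients of $P_1$ are integer combinations of the coefficients of $P$ of degree at least $t$. Thus $v(P_1(0))\ge t/2$.

The polynomial $P_2$ interpolates the values $P(j_l)$, which have valuation at least $8h$. Each Lagrange denominator $\prod_{l'\ne l}(j_l-j_{l'})$ divides $(j_l-h)!\,(2h-j_l)!$, and hence divides $h!$. So $v(P_2(0))\ge7h\ge t/2$. We conclude that $v(n)\ge t/2$.\done

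\subsection{Sufficiency of the precision}

We use the absolute logarithmic Weil height $\hgt$ and the following facts~\cite[Sec.~1.5]{bombieri}. The height is invariant under conjugation, and
\[
\hgt(xy)\le\hgt x+\hgt y\,,\qquad\hgt(x+y)\le\hgt x+\hgt y+\ln2\,,\qquad\hgt(x^n)=|n|\hgt x\,.
\]
For a number field ${\mathbb K}\subset{\mathbb C}$, let ${\mathcal O}_p$ be the ring of its elements that are integral at all places above $p$. By the product formula, every nonzero $x\in{\mathbb K}$ satisfies
\begin{equation}
|x|\ge e^{-[{\mathbb K}:\Q]\hgt x}\,,\qquad\sum_{p:\ x\notin{\mathcal O}_p^\times}\ln p\le2\,[{\mathbb K}:\Q]\hgt x\,.
\label{liouville}
\end{equation}

Put $\ell=\ln N$, and let $d$ be an integer with $2\le d\le2N^2$. Suppose that $\Delta=\Delta(A,B)\le e^{-C_1d^2\ell^2}$, with the minimum attained at $\theta$. We show that, if the absolute constant $C_1$ is large enough, then $u_{\tilde A}$ and some rotation of $u_{\tilde B}$ have the same moments of degree at most $d$. All implied constants in this subsection are absolute, and $C_1$ is chosen last.

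Replace each $z\in A$ by $|A|z-\sum_{w\in A}w$, and divide the resulting points by the largest power of $3$ that divides them all. This gives a centered set $A'\subset\Z[i]$ of radius at most $2N^3$, not all of whose elements are divisible by $3$. Define $B'$ likewise, and put
\[
\alpha_{ab}=m_{ab}(u_{A'})\,,\qquad\beta_{ab}=m_{ab}(u_{B'})\,,\qquad\lambda=e^{i\theta}\sqrt{\alpha_{11}/\beta_{11}}\,.
\]
We abbreviate $\alpha_j=\alpha_{j0}$ and $\beta_j=\beta_{j0}$. The numbers $\alpha_{ab},\beta_{ab}$ lie in $\Q(i)$ and have height $O((a+b+1)\ell)$, and $\ln|\lambda|=O(\ell)$. Since $\tilde A=A'/\sqrt{\alpha_{11}}$, and similarly for $B$, Cauchy's estimate gives
\begin{equation}
|\alpha_j-\lambda^j\beta_j|\le j!\,\alpha_{11}^{j/2}\,\Delta\,.
\label{cauchy}
\end{equation}

\medskip\noindent{\bf The similarity has small height.} Put $h=\lceil16\ell\rceil$. By Lemma~6, fewer than $4\ell$ integers $j\in[h,2h]$ have $\beta_{8j}=0$. For each integer $1\le l\le h/2$, the interval $[h,2h-l]$ contains more than $8\ell$ integers. It therefore contains a $j$ with $\beta_{8j}\beta_{8j+8l}\ne0$. By~\eqref{liouville} and~\eqref{cauchy}, $\alpha_{8j}$ and $\alpha_{8j+8l}$ are also nonzero, and
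\[
\omega_l=\frac{\alpha_{8j+8l}\,\beta_{8j}}{\beta_{8j+8l}\,\alpha_{8j}}\in\Q(i)
\quad\mbox{satisfies}\quad
\hgt\omega_l=O(h\ell)\,,\quad|\omega_l-\lambda^{8l}|\le\Delta e^{O(h\ell)}.
\]
For $l+1\le h/2$, the number $\omega_{l+1}-\omega_l\omega_1$ has height $O(h\ell)$ and modulus at most $\Delta e^{O(h\ell)}$. By~\eqref{liouville}, it is zero. Hence $\omega_l=\omega_1^l$, and taking $l=\lfloor h/2\rfloor$ gives $\hgt\omega_1=O(\ell)$.

Let $\lambda_0$ be the eighth root of $\omega_1$ nearest to $\lambda$. Then
\[
\hgt\lambda_0=O(\ell)\,,\qquad|\lambda_0/\lambda-1|\le\Delta e^{O(h\ell)},
\]
and the field ${\mathbb K}=\Q(i,\lambda_0,\bar\lambda_0)$ has degree at most $128$.

\medskip\noindent{\bf The approximate equalities are exact.} Put $k=\lceil C_2d^2\ell\rceil$, where $C_2\ge5$ is an absolute constant fixed in the next step. Then $h\le k\le N^{O(1)}$. For $j\le k$, the number $\alpha_j-\lambda_0^j\beta_j$ has height $O(k\ell)$ and, by~\eqref{cauchy}, modulus at most $\Delta e^{O(k\ell)}$. The same bounds hold for $\alpha_{11}-\lambda_0\bar\lambda_0\beta_{11}$, by the definition of $\lambda$. If $C_1$ is large in terms of $C_2$, then~\eqref{liouville} gives
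\begin{equation}
\alpha_j=\lambda_0^j\beta_j\quad(j\le k)\,,\qquad\alpha_{11}=\lambda_0\bar\lambda_0\beta_{11}\,.
\label{exact}
\end{equation}

\medskip\noindent{\bf The mixed moments agree.} Call a prime $p\le k/d$ {\em good} if $p\equiv3\pmod4$ and the numbers $|A|$, $|B|$, $\beta_{11}$, $\lambda_0$, $\bar\lambda_0$ are units of ${\mathcal O}_p$. By~\eqref{pnt} and~\eqref{liouville}, for large $C_2$,
\begin{equation}
\sum_{p\ {\rm good}}\ln p\ge C_2d\ell/3-O(\ell)\,.
\label{good}
\end{equation}
For a good prime, \eqref{frob} and~\eqref{exact} give, modulo $p{\mathcal O}_p$,
\[
\lambda_0\bar\lambda_0\beta_{11}=\alpha_{11}\equiv\alpha_{p+1}=\lambda_0^{p+1}\beta_{p+1}\equiv\lambda_0^{p+1}\beta_{11}\,.
\]
Thus the normalization of scale forces $\lambda_0^p\equiv\bar\lambda_0$. If $a+b\le d$, then $a+pb\le k$, and so
\[
\alpha_{ab}\equiv\alpha_{a+pb}=\lambda_0^{a+pb}\beta_{a+pb}\equiv\lambda_0^a\bar\lambda_0^b\beta_{ab}\,.
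\]
The number $\alpha_{ab}-\lambda_0^a\bar\lambda_0^b\beta_{ab}$ is therefore a non-unit at every good prime. Its height is $O(d\ell)$. Neither this implied constant nor the one in~\eqref{good} depends on $C_2$. For $C_2$ large, \eqref{liouville} and~\eqref{good} show that the number is zero. Dividing by $\alpha_{11}^{(a+b)/2}$, we find that $u_{\tilde A}$ and $u_{(\lambda_0/|\lambda_0|)\tilde B}$ have the same moments of degree at most $d$.

\medskip\noindent{\bf From moments to shapes.} By Jackson's theorem~\cite{newman}, a $1$-Lipschitz function on $[-\rho,\rho]^2$ is uniformly within $O(\rho/d)$ of a polynomial of degree at most $d$. Hence $W(A,B)\le C_3/d$ for an absolute constant $C_3\ge1$.

Take $d=\min(\lceil2C_3/\varepsilon\rceil,2N^2)$. If $d=\lceil2C_3/\varepsilon\rceil$, then $W(A,B)<\varepsilon$. If $d=2N^2$, the difference of the two measures has at most $d$ atoms and vanishing power sums up to order $d$. It is then zero, by the Vandermonde determinant. This proves part~1 of Theorem~3.\done

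\subsection{Necessity: two systems of rings}

Fix an integer $d\ge2$. Let $\vartheta$ be uniform on $[0,2\pi)$, and let $j$ be independent of it and uniform on $\{0,\dots,d-1\}$. Let $\mu_0$ and $\nu_0$ be the laws of
\[
e^{i\vartheta}\cos\frac{\pi j}d\qquad\mbox{and}\qquad e^{i\vartheta}\cos\frac{\pi(j+1/2)}d\,.
\]
Each is carried by concentric circles, and the two sets of radii interlace.

All moments with $a\ne b$ vanish. Since $\cos^{2b}t$ is a trigonometric polynomial of degree $b$ in $2t$, the moments $m_{bb}$ agree for $b<d$. In particular, $m_{11}=1/2$ for both. As $\tau(b,b)=4b(b+1)$, the two measures have the same moments whenever $\tau(a,b)\le\kappa$, where $\kappa=4d(d+1)-1$.

On the other hand, at least a third of the angles $\pi(j+1/2)/d$ lie in $[\pi/4,3\pi/4]$. The corresponding circles are at distance at least $2\sin(\pi/8)\sin(\pi/(4d))$ from the support of $\mu_0$. The distance to this support is thus a radial $1$-Lipschitz function whose integrals under $\mu_0$ and $\nu_0$ differ by at least a constant times $1/d$.

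Move both measures into the unit square by $z\mapsto(z+1+i)/2$, and apply Theorem~2. The resulting twins have the same centroid $z_N$. Since $\kappa>8=\tau(1,1)$, Theorem~1 shows that, for large $N$, they also have the same root mean square radius $\sigma_N$. We have $z_N/N\to(1+i)/2$ and $\sigma_N/N\to1/\sqrt8$, and
\[
\phi(A_N,\xi)=e^{-z_N\xi/\sigma_N}\,\sig(A_N/N,\,N\xi/\sigma_N)\,,
\]
with the same formula for $B_N$. Consequently, for large $N$,
\[
\Delta(A_N,B_N)=O\big(e^{-\kappa\ln^2N}\big)\,,\qquad\mbox{so that}\qquad\Delta(A_N,B_N)\le e^{-4d^2\ln^2N}.
\]

The normalized images have $\rho\le2+o(1)$, and their uniform measures converge to the dilates of $\mu_0$ and $\nu_0$ by $\sqrt2$. The radial function above, dilated accordingly, separates them under every rotation. Hence $W(A_N,B_N)\ge c_1/d$ for large $N$, with an absolute constant $c_1>0$. Taking $d=\lfloor c_1/\varepsilon\rfloor$ proves part~2 of Theorem~3, with $\varepsilon_0=c_1/2$ and $c=c_1^2$.\done

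\section{Conclusion}
\label{sec:conc}

On the pixel grid, the analytic signature reveals the interior of a shape through the congruence $z^p\equiv\bar z$. Each mixed moment of fixed order becomes visible at the threshold~\eqref{tau}, and Theorem~2 shows that no other coarse feature is determined in the worst case. For shapes compared up to similarity, the required precision is of order $\varepsilon^{-2}\ln^2N$ bits, for small fixed $\varepsilon$ and large $N$. This is far less than arbitrary point sets require, but it rules out any uniform guarantee from signatures known only to within $N^{-O(1)}$.

The results have limits. The positive ones need the points to lie exactly on the grid, and they concern numerical precision rather than noise in the image. The negative ones are asymptotic, with $\kappa$ or $\varepsilon$ fixed, and give no useful numbers at ordinary image sizes. They use sparse halftones, and they concern the plain signature rather than the weighted and two-signature variants in~\cite{ansig}. We leave open whether solid regions obey the same thresholds, and how the resolution behaves when $\varepsilon$ decreases as a power of $N$.

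\end{document}
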